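# Attack Containment without Isolation: A 3k/2 Connectivity Threshold for Generic Minimum-phase Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how many healthy subsystems must be disconnected to stop an attack that can be detected but not located. The plant is a noise-free network of $N$ single-input single-output linear subsystems with a known initial state and trusted sensors. At most $k$ subsystems are attacked, and a centralized deterministic policy disconnects subsystems permanently. Let $\kappa$ be the vertex connectivity to the sensors. For generic coupling weights, detection requires $\kappa\ge k$ and isolation requires $\kappa\ge 2k$. We show that containment has its own threshold, $3k/2$. Suppose that the weights are generic and that the network has no unstable poles or zeros under disconnection. If $\kappa\ge 3k/2$, the optimal worst-case number of healthy subsystems disconnected equals an explicit graph invariant, which is at most $\max\{2k-\kappa,0\}$. For every $k\le\kappa<3k/2$, there are such networks on which every containing policy can be driven to disconnect $N-\kappa-1$ healthy subsystems. If unstable zeros are allowed, a similar cascade can be forced even at $\kappa=2k-2$.

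## I. Introduction

Disconnecting a compromised component is a standard way to contain an attack on a networked control system. Sasahara, Ishizaki, Imura, and Sandberg [1] observed that this action also changes the system being monitored. They designed residual generators that keep detecting attacks after a disconnection and, under a rank condition, keep isolating them. Their reason for requiring isolation is that a mistaken disconnection leaves the attack in place and may start a cascade of further disconnections.

This raises the question of whether isolation is needed to prevent the cascade. An operator may accept losing a few healthy subsystems, provided that their number does not grow with the network. The difficulty is that a healthy subsystem also carries information about other subsystems to the sensors. Each mistaken disconnection can therefore make the next attack harder to locate, and an attacker can provoke mistakes on purpose.

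### Contribution

We consider noise-free networks of single-input single-output subsystems with a known initial state, trusted sensors, and at most $k$ attacked subsystems. Policies are centralized and deterministic, and disconnection is permanent. The transients caused by disconnection are included in the analysis.

First, we give a containment policy for connectivity $\kappa\ge 3k/2$. It assumes generic weights and the absence of unstable poles and zeros under disconnection. It disconnects at most $\delta\le k/2$ healthy subsystems, where $\delta$ is a graph invariant (Theorem 1). Second, we show that $\delta$ is optimal on every such network (Theorem 2). Third, for every $k\le\kappa<3k/2$, we construct graphs on which a cascade through all but a bounded number of subsystems is unavoidable (Theorem 3). Fourth, we show that the assumption on zeros cannot be dropped (Theorem 4).

Under the assumptions of Theorem 1, the results are as follows.

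| Connectivity | All attacks detectable | All attacks isolable | Healthy subsystems lost |
|---|---|---|---|
| $\kappa\ge 2k$ | yes | yes | $0$ |
| $3k/2\le\kappa<2k$ | yes | no | exactly $\delta$, where $1\le\delta\le 2k-\kappa$ |
| $k\le\kappa<3k/2$ | yes | no | at least $N-\kappa-1$ on some graphs |

### Related Work

The closest results are those of Sundaram and Hadjicostis [2] and Pasqualetti, Bicchi, and Bullo [3]. With an unknown initial state, they show that connectivity $2k+1$ is necessary and generically sufficient for identifying $k$ malicious nodes. With a known initial state, the corresponding number is $2k$. The same doubling appears for general linear systems [4], [5]. Plug-and-play diagnosis [6] and the scheme of [1] address continued operation after a diagnosed subsystem is removed. To our knowledge, the cost of containment below the identification threshold has not been determined.

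Sacrificing healthy units is an old idea. It appears in $t/s$-diagnosability [7] and in player elimination for secure computation [8]. Those models provide tests or messages between units, whereas here the only evidence is the output of a physical network. Connectivity $\lfloor 3k/2\rfloor+1$, together with minimum degree $2k$, characterizes Byzantine consensus under local broadcast [9]. That problem has freely programmable nodes and no node removal.

Two ingredients are borrowed. The first is the description of generic rank by disjoint paths [10]. The second is the optimal list decodability of generic linear codes [11], [12], together with the fact that a generic code has a generator matrix with any admissible zero pattern [12]. We prove the forms that we need. These results concern a fixed matrix. The main task here is to keep the list of candidate attacks short while the policy removes parts of the network.

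### Organization and Notation

Section II formulates the problem. Section III presents the policy, Section IV proves the lower bounds, and Section V gives an example. Section VI concludes. The appendices treat unstable zeros and genericity.

The field of real rational functions is denoted by $\mathbb F$, and ranks of transfer matrices are taken over $\mathbb F$. For a vector or vector signal $a$, the set of indices of its nonzero components is $\operatorname{supp}a$. The $j$th unit vector is $\mathbf 1_j$. Index sets used as subscripts select subvectors and submatrices. Signals that agree almost everywhere are identified.

## II. Problem Formulation: Attack Containment without Isolation

### A. Networked System, Residual Generator, and Disconnection Policy

Let $\mathcal G$ be a directed graph without self-loops on $\mathcal V=\{1,\dots,N\}$. Let $\mathcal S\subsetneq\mathcal V$ be the set of measured vertices, and put $\mathcal U=\mathcal V\setminus\mathcal S$. The subsystems and their interaction are

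$$
\Sigma_i:\ \dot x_i=A_ix_i+b_i(v_i+r_i+a_i),\quad w_i=c_ix_i,\qquad v=Lw,\qquad y=w_{\mathcal S}. \tag{1}
$$

Here $r_i$ is a known reference, $a_i$ is the attack, and $v_i,w_i,r_i,a_i$ are scalar. Each $(A_i,b_i,c_i)$ is a minimal realization of a nonzero transfer function $g_i$. The real weight $L_{ij}$ is zero unless $j\to i$ is an edge.

Fix a period $h>0$ and put $t_\ell=\ell h$. During $[t_\ell,t_{\ell+1})$, a set $\mathcal D_\ell$ is disconnected, where $\emptyset=\mathcal D_0\subseteq\mathcal D_1\subseteq\cdots$. From the moment at which $i$ is disconnected, we set $x_i=0$, $w_i=0$, and $a_i=0$. The other states do not jump.

The initial state is known. As residual generator, take an attack-free copy of (1) whose units are separated together with their subsystems. This is the naive generator of [1], and its residual $\epsilon=y-\hat y$ carries the same information as $y$. The estimation error obeys (1) with zero reference and zero initial state. From now on, $x$ and $w$ denote these errors, so that

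$$r=0,\qquad x(0)=0,\qquad \epsilon=w_{\mathcal S}.$$

An attack is *admissible* if it is locally integrable and $|\operatorname{supp}a|\le k$ over the whole time axis, where $k\ge1$. In particular, some attacked subsystems may stay silent until late. A *policy* chooses each $\mathcal D_\ell$ as a function of $\epsilon$ on $[0,t_\ell)$.

Define

$$M=\operatorname{diag}(1/g_i)-L .$$

Every principal submatrix of $M$ is invertible over $\mathbb F$, because the $g_i$ are strictly proper. For a fixed disconnected set $\mathcal D$, put $\mathcal I=\mathcal V\setminus\mathcal D$. The transfer matrix $T^{\mathcal D}$ from the attack to the residual consists of the rows $\mathcal S\setminus\mathcal D$ of $(M_{\mathcal I\mathcal I})^{-1}$. Its submatrix with columns $\mathcal W\setminus\mathcal D$ is denoted by $T^{\mathcal D}_{\mathcal W}$. We omit the superscript when $\mathcal D=\emptyset$.

### B. Premises for Problem Formulation

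A set $\mathcal B$ *separates* $\mathcal W$ if it meets every path from $\mathcal W$ to $\mathcal S$, including paths with a single vertex. Let $\rho(\mathcal W)$ be the least size of such a set. By Menger's theorem, it is also the largest number of vertex-disjoint paths from $\mathcal W$ to $\mathcal S$.

**Definition 1 (Connectivity and Deficiency).** The *connectivity* $\kappa$ is the least size of a set $\mathcal B$ that separates some vertex outside $\mathcal B$. The *deficiency* is

$$\delta=\max_{|\mathcal W|\le 2k}\big(|\mathcal W|-\rho(\mathcal W)\big).$$

Taking $\mathcal B=\mathcal S$ shows that $\kappa\le|\mathcal S|$. A separator smaller than $\mathcal W$ omits a vertex of $\mathcal W$. Therefore

$$\rho(\mathcal W)\ge\min\{|\mathcal W|,\kappa\},\qquad \delta\le\max\{2k-\kappa,0\}. \tag{2}$$

If $\kappa<2k$, a minimizing set $\mathcal B$ together with the vertex that it separates shows that $\delta\ge1$.

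**Lemma 1.** If $\mathcal B$ separates $\mathcal W$, then $\operatorname{rank}T^{\mathcal D}_{\mathcal W}\le|\mathcal B\setminus\mathcal D|$ for every $L$ and $\mathcal D$.

*Proof:* By passing to the remaining network, we may assume $\mathcal D=\emptyset$. Let $\mathcal Q$ consist of the vertices that have a path to $\mathcal S$ avoiding $\mathcal B$. Then $\mathcal Q\cap\mathcal W=\emptyset$, and $\mathcal Q\cup\mathcal B$ contains $\mathcal S$ and all in-neighbors of $\mathcal Q$. An input supported on $\mathcal W$ therefore gives $M_{\mathcal Q\mathcal Q}w_{\mathcal Q}=-M_{\mathcal Q\mathcal B}w_{\mathcal B}$. Hence $w_{\mathcal S}$ is a linear function of $w_{\mathcal B}$. □

**Definition 2 (Regular Weights).** The matrix $L$ is *regular* if the following conditions hold.

- **(R1)** $\operatorname{rank}T_{\mathcal W}=\rho(\mathcal W)$ for every $\mathcal W$.
- **(R2)** Any three distinct vectors $e^1,e^2,e^3\in\mathbb F^N$ with $Te^1=Te^2=Te^3$ satisfy $\sum_j|\operatorname{supp}e^j|\ge2\kappa+1$.

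**Lemma 2.** For every graph, measured set, and choice of subsystems, Lebesgue-almost every choice of edge weights is regular.

The proof is in Appendix B. By (R1), $T_{\mathcal W}$ is left invertible for all $|\mathcal W|\le q$ exactly when $\kappa\ge q$. The cases $q=k$ and $q=2k$ give the known thresholds for detection and for isolation in the intact network. Here isolation means that the residual determines the admissible attack.

We use two further assumptions. They are analogues of the stability and zero assumptions in [1].

**Assumption 1.** The remaining network is internally stable whenever $|\mathcal D|\le2k$.

**Assumption 2.** Let $\mathcal D\subseteq\mathcal W$ and $|\mathcal W|\le2k$. If $T^{\mathcal D}_{\mathcal W}$ is left invertible, then its realization $(A,B,C)$ obtained from (1) has no unstable invariant zeros. That is,

$$R(s)=\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}$$

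has full column rank for $\operatorname{Re}s\ge0$.

These assumptions place no restriction on the graph. Replacing every $A_i$ by $A_i-\lambda I$ preserves regularity and shifts the finitely many relevant poles and zeros by $-\lambda$. Both assumptions then hold for large $\lambda$.

### C. Attack Containment Problem

**Definition 3 (Containment and Loss).** A policy is *containing* if $x(t)\to0$ under every admissible attack. Its *loss* is the maximum, over admissible attacks $a$, of

$$\Big|\bigcup_\ell\mathcal D_\ell\setminus\operatorname{supp}a\Big|.$$

Containment means that the remaining network returns to its attack-free trajectory, whatever the attacker does. Disconnecting everything is a containing policy with loss $N$.

**Problem 1 (Containment with Minimum Loss).** Determine the least loss $\Lambda^\star$ of a containing policy, and find a policy that attains it.

## III. Proposed Containment Policy

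### A. Explanations of the Residual

An *explanation at $t_\ell$* is an admissible attack on $[0,t_\ell)$ that reproduces the observed residual under the disconnections actually made. The true attack is always an explanation. The restriction of an explanation to an earlier decision time is again an explanation. At $t_0$ there is only the empty explanation.

The first step is to treat past disconnections as additional inputs to the intact network. This makes (R1) and (R2) applicable to the switched system.

**Lemma 3.** Let $L$ be regular, and put $\mathcal D=\mathcal D_{\ell-1}$. Two distinct explanations at $t_\ell$ satisfy

$$|\operatorname{supp}a^1\cup\operatorname{supp}a^2\cup\mathcal D|\ge\kappa+1. \tag{3}$$

Three distinct explanations at $t_\ell$ satisfy

$$\sum_{j=1}^3|\operatorname{supp}a^j\cup\mathcal D|\ge2\kappa+1. \tag{4}$$

*Proof:* Let $\mathcal H$ be the space of distributions on $(-\infty,t_\ell)$ that vanish on $(-\infty,0)$. Every nonzero polynomial in $d/dt$ acts bijectively on $\mathcal H$, with inverse given by causal convolution. Thus $\mathcal H$ is a vector space over $\mathbb F$.

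For an explanation $a$ with trajectory $w\in\mathcal H^N$, define $e=Mw$. Then $Te=w_{\mathcal S}=\epsilon$. Until $i$ is disconnected, we have $w_i=g_i((Lw)_i+a_i)$, and hence $e_i=a_i$. It follows that $e$ determines $a$ and that

$$\operatorname{supp}e\subseteq\operatorname{supp}a\cup\mathcal D.$$

Distinct explanations thus give distinct vectors $e^j\in\mathcal H^N$ with the same image under $T$. Since $\mathbb F$ is infinite, some $\mathbb F$-linear functional on $\mathcal H$, applied componentwise, keeps these finitely many vectors distinct. It commutes with $T$ and does not enlarge supports. We may therefore assume $e^j\in\mathbb F^N$. Now (3) follows from (R1) and (2), and (4) follows from (R2). □

### B. Selection of Subsystems to Be Disconnected

When two explanations compete, the policy does not try to decide between them. It removes subsystems until the attack channels of the remaining suspects are jointly left invertible. Define

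$$
\mathcal N(\mathcal W,\mathcal D)=\{\xi\in\mathbb F^N:\ \xi_i=0\text{ for }i\in\mathcal S\cup\mathcal D,\quad (M\xi)_i=0\text{ for }i\notin\mathcal W\cup\mathcal D\}.
$$

Its elements describe the motions that inputs on $\mathcal W\setminus\mathcal D$ can produce without affecting the residual. The map $\xi\mapsto(M\xi)_{\mathcal W\setminus\mathcal D}$ is an isomorphism from this space onto $\ker T^{\mathcal D}_{\mathcal W}$. Directly from the definition,

$$\mathcal D\subseteq\mathcal W\subseteq\mathcal W'\quad\Longrightarrow\quad\mathcal N(\mathcal W,\mathcal D)\subseteq\mathcal N(\mathcal W',\emptyset). \tag{5}$$

**Policy.** At $t_\ell$, $\ell\ge1$, let $\mathcal W_\ell$ be the union and $\mathcal C_\ell$ the intersection of the supports of all explanations.

1. Set $\mathcal D=\mathcal D_{\ell-1}\cup\mathcal C_\ell$.
2. While $\mathcal N(\mathcal W_\ell,\mathcal D)\ne\{0\}$, choose a nonzero $\xi$ in this space and an index $j\in\mathcal W_\ell\setminus\mathcal D$ with $\xi_j\ne0$, and add $j$ to $\mathcal D$.
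3. Set $\mathcal D_\ell=\mathcal D$.

The choices are made by any fixed rule. The index $j$ in Step 2 always exists. Otherwise $\xi$ would be supported on $\mathcal Q=\mathcal V\setminus(\mathcal W_\ell\cup\mathcal D)$ and would satisfy $M_{\mathcal Q\mathcal Q}\xi_{\mathcal Q}=0$, which forces $\xi=0$.

Step 1 removes only attacked subsystems. Step 2 never removes a measured subsystem, and it does nothing when the explanation is unique.

### C. Containment Guarantee

Every removal in Step 2 may weaken the network. The next lemma shows that it also uses up part of the attacker's budget, because the two explanations must together involve one more subsystem. These two effects balance when $\kappa\ge3k/2$.

**Lemma 4.** Let $L$ be regular and $2\kappa\ge3k$. Under the proposed policy and any admissible attack, the following statements hold.

1. There are never more than two explanations.
2. Once two explanations have appeared, each has at most one extension at every later decision time.
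3. Step 2 removes at most $\delta$ subsystems in total.

*Proof:* There is nothing to prove if the explanation is always unique. Otherwise, let $t_{\ell_0}$ be the first time at which it is not.

Every explanation at $t_{\ell_0}$ extends the unique explanation at $t_{\ell_0-1}$, whose support is $\mathcal D_{\ell_0-1}$. Three explanations would therefore give $3k\ge2\kappa+1$ by (4). So there are exactly two, $a^1$ and $a^2$. By (3), their supports together contain at least $\kappa+1$ vertices.

We proceed by induction on $\ell\ge\ell_0$. Suppose that each $a^j$ has had at most one extension at every decision time up to $t_\ell$. Let $\mathcal Z^j$ be the support of its latest extension up to that time, even if that extension has since been refuted. Put $\mathcal W=\mathcal Z^1\cup\mathcal Z^2$. Then $\kappa<|\mathcal W|\le2k$.

Let $j_1,\dots,j_q$ be the indices removed by Step 2 up to and including $t_\ell$, in order. Let $\xi^1,\dots,\xi^q$ be the corresponding vectors. Each removal occurred at a time $t_{\ell'}$ at which both explanations survived. Supports only grow under extension, so at that moment $\mathcal D\subseteq\mathcal W_{\ell'}\subseteq\mathcal W$. By (5), all the vectors lie in $\mathcal N(\mathcal W,\emptyset)$.

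These vectors are linearly independent, because $\xi^\mu_{j_\mu}\ne0$ while $\xi^\nu_{j_\mu}=0$ for $\nu>\mu$. Consequently, (R1) and (2) give

$$q\le|\mathcal W|-\rho(\mathcal W)\le\min\{\delta,\ |\mathcal Z^1|+|\mathcal Z^2|-\kappa\}. \tag{6}$$

Consider an explanation that survives at $t_\ell$, say the one with support $\mathcal Z^1$. All its restrictions were explanations, so every removal made by Step 1 lies in $\mathcal Z^1$. Thus

$$\mathcal D_\ell\subseteq\mathcal Z^1\cup\{j_1,\dots,j_q\}.$$

Suppose that it has two distinct extensions at $t_{\ell+1}$, with supports $\mathcal K,\mathcal K'\supseteq\mathcal Z^1$. By (6),

$$
|\mathcal K\cup\mathcal K'\cup\mathcal D_\ell|\ \le\ 2k-|\mathcal Z^1|+q\ \le\ 2k+|\mathcal Z^2|-\kappa\ \le\ 3k-\kappa\ \le\ \kappa .
$$

This contradicts (3) and completes the induction. The third statement follows from (6). □

**Theorem 1.** Let Assumptions 1 and 2 hold, let $L$ be regular, and let $\kappa\ge3k/2$. Then the proposed policy is containing, and its loss is at most $\delta$.

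*Proof:* Only Step 2 can remove a healthy subsystem, so the bound on the loss follows from Lemma 4.

Fix an admissible attack $a$. By Lemma 4 and monotonicity, the number of explanations, their supports, and the disconnected set are eventually constant. Denote the final sets by $\mathcal W$, $\mathcal C$, and $\mathcal D$. We have $|\mathcal D|\le k+\delta\le2k$.

If one explanation remains, it is the true attack, and Step 1 has disconnected its support. Assumption 1 then gives $x\to0$.

Suppose that two remain. Then $\mathcal D\subseteq\mathcal W$, and the explanations define attacks $a,a'$ on $[0,\infty)$ with equal residuals. Let $x,x'$ be their states. Step 2 has terminated, so $T^{\mathcal D}_{\mathcal W}$ is left invertible. For large $t$, the components belonging to the remaining network satisfy

$$R(d/dt)\begin{bmatrix}x-x'\\ a-a'\end{bmatrix}=0$$

in the sense of distributions.

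Let $\pi$ be the greatest common divisor of the maximal minors of $R$. By Assumption 2, $\pi$ has no roots in $\operatorname{Re}s\ge0$. Cramer's rule and Bézout's identity give a polynomial matrix $U$ with $UR=\pi I$. Hence $\pi(d/dt)(a-a')=0$ for large $t$, and $a-a'$ decays exponentially.

Since $\mathcal C\subseteq\mathcal D$, the two attacks act on disjoint sets of remaining subsystems. Therefore $a$ itself decays exponentially, and Assumption 1 gives $x\to0$. □

## IV. Fundamental Limits of Containment

### A. Framing of Healthy Subsystems

The lower bounds use attacks that return the network to rest before the next decision time.

**Lemma 5.** Fix $\mathcal D$. Let finitely many vectors $\alpha^j\in\mathbb F^{\mathcal I}$ have the same image under $T^{\mathcal D}$. Then there are smooth attacks $a^j$ on $[0,h]$ with $\operatorname{supp}a^j=\operatorname{supp}\alpha^j$ and the following properties. They produce the same residual, their states satisfy $x^j(0)=x^j(h)=0$, and $\max_t\|x^j(t)\|\ge1$ whenever $\alpha^j\ne0$.

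*Proof:* Let $(A,B,C)$ realize the remaining network, with all attack inputs included. Put $\chi^j=(sI-A)^{-1}B\alpha^j$. Since $B$ has full column rank, $\alpha^j\ne0$ implies $\chi^j\ne0$.

Let $d$ be a common denominator of all $\alpha^j$ and $\chi^j$. Choose a nonzero smooth function $\phi$ with compact support in $(0,h)$, and set

$$a^j=(d\alpha^j)(d/dt)\,\phi,\qquad x^j=(d\chi^j)(d/dt)\,\phi .$$

These signals solve the state equation, and $Cx^j$ does not depend on $j$. A nonzero differential operator with constant coefficients cannot annihilate $\phi$. This gives the claim on supports, and scaling $\phi$ gives the bound on the states. □

**Lemma 6.** Let $\mathcal B$ separate $\mathcal X$, with $\mathcal B\cap\mathcal X=\emptyset$. Suppose that $\mathcal X\cup\mathcal B$ is partitioned into sets $\mathcal K\supseteq\mathcal X$ and $\mathcal K'$, each of size at most $k$. For every containing policy, some attack supported in $\mathcal K'$ leads to $\mathcal X\subseteq\mathcal D_\ell$ and $x(t_\ell)=0$ for a finite $\ell$.

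*Proof:* We construct two attacks, supported in $\mathcal K$ and in $\mathcal K'$, one period at a time. Suppose that their residuals agree before $t_\ell$ and that both states vanish at $t_\ell$. The policy then chooses the same set $\mathcal D=\mathcal D_\ell$ for both.

If $\mathcal X\not\subseteq\mathcal D$, Lemma 1 gives

$$\operatorname{rank}T^{\mathcal D}_{\mathcal X\cup\mathcal B}\le|\mathcal B\setminus\mathcal D|<|(\mathcal X\cup\mathcal B)\setminus\mathcal D|.$$

Write a nonzero kernel vector as $\alpha^1-\alpha^2$, with $\alpha^1$ supported in $\mathcal K$ and $\alpha^2$ in $\mathcal K'$. Lemma 5 extends the two attacks by one period, during which at least one of the two states reaches norm one.

If this continued forever, one of the two admissible attacks would not be contained. Hence $\mathcal X\subseteq\mathcal D_\ell$ for some $\ell$. □

### B. Optimality of the Proposed Policy

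**Theorem 2.** Every network (1) with $\kappa\ge k$ satisfies $\Lambda^\star\ge\delta$. Under the hypotheses of Theorem 1,

$$\Lambda^\star=\delta .$$

*Proof:* Let $\mathcal W$ attain the maximum defining $\delta$, and let $\mathcal B$ be a smallest separator of $\mathcal W$. Then $|\mathcal B|=|\mathcal W|-\delta$, so we can choose $\mathcal X\subseteq\mathcal W\setminus\mathcal B$ with $|\mathcal X|=\delta$.

We have $|\mathcal X\cup\mathcal B|\le2k$, and $\delta\le k$ by (2). The partition required by Lemma 6 therefore exists. The resulting attack causes all of $\mathcal X$ to be disconnected without acting on it. Theorem 1 gives the matching upper bound. □

Theorem 2 solves Problem 1 for every network covered by Theorem 1.

### C. Unavoidable Cascade below the Threshold

Below $3k/2$, an attacker can act in two stages. It first frames healthy subsystems that lie in a cut. It then uses the rest of its budget behind the weakened cut.

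**Theorem 3.** Let $p$ be an integer with $k\le p<3k/2$, and let $N\ge2k$. There are a bidirectional graph on $N$ vertices and a measured set with $\kappa=p$ such that

$$\Lambda^\star\ge N-p-1$$

for all subsystems of the form (1) and all nonzero edge weights.

*Proof:* Put $m=p-k$, so that $k-2m\ge1$. Partition $\mathcal V$ into five sets with

$$|\mathcal X|=|\mathcal Y_1|=m,\qquad|\mathcal Z|=2m,\qquad|\mathcal Y_0|=k-2m,\qquad|\Omega|=N-p-m\ge1 .$$

Let $\mathcal S=\mathcal Y_0\cup\mathcal Y_1\cup\mathcal Z$, which has $p$ elements. Join every vertex of $\mathcal X$ to all of $\mathcal S$. Join every vertex of $\Omega$ to all of $\mathcal X\cup\mathcal Z\cup\mathcal Y_0$.

A vertex of $\mathcal X$ has $p$ direct edges to $\mathcal S$. A vertex of $\Omega$ has $k$ direct edges to $\mathcal Z\cup\mathcal Y_0$ and $m$ further paths through $\mathcal X$ to $\mathcal Y_1$. In both cases the $p$ paths can be chosen to share only their starting vertex. Hence $\kappa=p$. Fix a containing policy.

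*First stage.* Apply Lemma 6 with

$$\mathcal B=\mathcal S,\qquad\mathcal K=\mathcal X\cup\mathcal Y_0\cup\mathcal Y_1,\qquad\mathcal K'=\mathcal Z.$$

Here $|\mathcal K|=k$ and $|\mathcal K'|<k$. An attack supported in $\mathcal Z$ thus causes all of $\mathcal X$ to be disconnected and leaves the network at rest.

*Second stage.* Fix $j_0\in\mathcal Y_0$. For $\omega\in\Omega$, put

$$\mathcal K_\omega=\mathcal Z\cup(\mathcal Y_0\setminus\{j_0\})\cup\{\omega\}.$$

Each of these sets has size $k$ and contains the support used in the first stage.

Let $\mathcal D\supseteq\mathcal X$ be the current disconnected set. For $\omega\in\Omega\setminus\mathcal D$, let $\mu^\omega$ be column $\omega$ of $M_{\mathcal I\mathcal I}$. It is supported in $\{\omega\}\cup\mathcal Z\cup\mathcal Y_0$, and its $\omega$th entry is nonzero. Since $\omega$ is unmeasured, $T^{\mathcal D}\mu^\omega=0$. Define

$$
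\alpha^\omega=\begin{cases}\mathbf 1_{j_0}+\mu^\omega/L_{j_0\omega},&j_0\notin\mathcal D,\\ \mu^\omega,&j_0\in\mathcal D.\end{cases}
$$

In the first case, the entry at $j_0$ cancels. In both cases, $\alpha^\omega$ is nonzero and supported in $\mathcal K_\omega$, and $T^{\mathcal D}\alpha^\omega$ does not depend on $\omega$.

Apply Lemma 5 to these vectors in each period. This produces a single residual and a single sequence of disconnections. For each $\omega$, it also produces an attack supported in $\mathcal K_\omega$ that generates this residual until $\omega$ is disconnected.

If some $\omega$ were never disconnected, its attack would drive the state to norm at least one in every period of the second stage. This is impossible for a containing policy, so all of $\Omega$ is eventually disconnected. Choose $\omega$ among the last to be removed. Under its attack, the policy disconnects all of $\mathcal X\cup(\Omega\setminus\{\omega\})$, which consists of $N-p-1$ healthy subsystems. □

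By Lemma 2 and the shift described in Section II-B, these networks can be chosen regular and to satisfy both assumptions. Thus, for fixed $k$ and $\kappa\ge k$, the loss $\Lambda^\star$ is bounded over all regular networks satisfying Assumptions 1 and 2 **if and only if $\kappa\ge3k/2$**.

## V. Illustrative Example

Let $k=4$. Take six measured subsystems and at least two unmeasured ones, and join every unmeasured subsystem to every measured one. Choose regular nonzero weights and subsystems satisfying both assumptions. Then $\kappa=6$ and $\delta=2$. Isolation would require connectivity eight, but Theorem 2 gives $\Lambda^\star=2$ for every $N\ge8$.

Split $\mathcal S$ into triples $\mathcal Y$ and $\mathcal Z$, and fix $u\in\mathcal U$. Column $u$ of $M$ lies in $\ker T$. Splitting this column and applying Lemma 5 gives two attacks with the same residual, one with support $\mathcal Z$ and one with support $\mathcal Y\cup\{u\}$. Consider three responses.

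- **Disconnect the sparsest explanation.** This removes $\mathcal Z$. If the other explanation is true, the attacker now controls all remaining measured subsystems and can continue undetected.
- **Disconnect every suspect.** This removes all sensors. If the attack was on $\mathcal Z$, a fourth subsystem can still be attacked anywhere. Containment then requires disconnecting the whole network.
- **Apply the proposed policy.** The space $\mathcal N(\mathcal S\cup\{u\},\emptyset)$ is spanned by $\mathbf 1_u$, so only $u$ is removed. Step 2 can remove at most one more subsystem during the rest of the run.

## VI. Conclusion

For the class of networks considered here, isolation is not necessary for avoiding cascading disconnection. With generic weights and no unstable poles or zeros under disconnection, connectivity $3k/2$ suffices, and the optimal loss is the deficiency $\delta$. No smaller connectivity guarantees a loss independent of the network size.

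The proposed policy uses exact data and considers all supports of size at most $k$, so we claim neither robustness to noise nor computational efficiency. Theorem 3 is a worst-case statement over graphs, and the value of $\Lambda^\star$ for an individual graph below the threshold remains open. Distributed implementation and reconnection of cleared subsystems are also left for future work.

## Appendix A: Containment in the Presence of Unstable Zeros

The following theorem shows that Assumption 2 cannot be removed from Theorem 1 when $k\ge4$.

**Theorem 4.** Let $k\ge2$ and $N\ge3k-1$. There are a graph and a measured set with $\kappa=2k-2$, and a choice of subsystems, such that for almost all weights Assumption 1 holds and $\Lambda^\star\ge N-\kappa$.

*Proof:* Partition $\mathcal V$ into $\mathcal X,\mathcal Y,\mathcal Z,\Omega$ with $|\mathcal X|=k$ and $|\mathcal Y|=|\mathcal Z|=k-1$. Let $\mathcal S=\mathcal Y\cup\mathcal Z$. Include all edges from $\mathcal X$ to $\mathcal S$ and all edges from $\Omega$ to $\mathcal X\cup\mathcal Z$. Counting paths as in Theorem 3 gives $\kappa=2k-2$.

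Take $g_i=(s-1)/(s+1)^2$ on $\mathcal X$ and $g_i=1/(s+1)$ elsewhere. The graph is acyclic, so Assumption 1 holds. For almost all weights, the $(k-1)\times k$ matrix $L_{\mathcal Y\mathcal X}$ has a kernel vector $\eta$ with no zero entries. Let $\phi\ge0$ be a nonzero smooth function with compact support in $(0,h)$. Fix a containing policy.

Let $a$ attack each $i\in\mathcal X$ with the causal signal $a_i=\eta_ig_i^{-1}\phi$ for as long as $i$ is connected. Then $w_{\mathcal X}=\eta\phi$. For $t\ge h$,

$$a_i(t)=4\eta_ie^t\int_0^he^{-\tau}\phi(\tau)\,d\tau .$$

Hence $x_i$ is unbounded unless $i$ is disconnected, and the policy must disconnect all of $\mathcal X$.

Let $a'$ be supported in $\mathcal Z$, with $a'_{\mathcal Z}=L_{\mathcal Z\mathcal X}\eta\phi$. Every measured subsystem receives the same total input under $a$ and $a'$. The residuals agree, so $\mathcal X$ is also disconnected under $a'$.

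Suppose that some $\omega\in\Omega$ is never disconnected under $a'$. Once $\mathcal X$ has been removed, column $\omega$ of $M_{\mathcal I\mathcal I}$ is supported in $\mathcal Z\cup\{\omega\}$ and lies in $\ker T^{\mathcal D}$. Apply Lemma 5 to this column and the zero vector in every later period, and add the resulting signals to $a'$. The new attack acts on at most $k$ subsystems and has the same residual as $a'$, but its state does not tend to zero. This is a contradiction.

Thus all $N-\kappa$ subsystems in $\mathcal X\cup\Omega$ are disconnected under $a'$, and all of them are healthy. □

## Appendix B: Genericity of Regular Weights

Call a matrix over $\mathbb F$ *free* if its entries are algebraically independent over $\mathbb Q$. The next lemma is the list-size-two case of the known result for generic codes [11], [12]. A short proof is included for completeness.

**Lemma 7.** Let $H$ be a free $p\times N$ matrix with $p\le N$. Three distinct vectors with the same image under $H$ have total support size at least $2p+1$.

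*Proof:* We use induction on $p$. The case $p=0$ is immediate. For $p\ge1$, any $p$ columns are independent, so any two of the vectors differ in at least $p+1\ge2$ positions.

Suppose that a position $i$ lies in at least two supports. One step of Gaussian elimination removes the first row and column $i$, and leaves a free $(p-1)\times(N-1)$ matrix. With position $i$ deleted, the vectors remain distinct and have the same image under this matrix. Their original total support size is therefore at least $(2p-1)+2$.

Now suppose that the supports are disjoint and have total size at most $2p$. The common image is nonzero, since otherwise two of the vectors would each have at least $p+1$ nonzero entries. It lies in the spans of three disjoint column blocks $H_1,H_2,H_3$, with $d_j\le p$ columns and $\sum_jd_j\le2p$. Hence

$$\begin{bmatrix}H_1&-H_2&0\\H_1&0&-H_3\end{bmatrix}$$

has a nonzero kernel.

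On the other hand, $\sum_j(p-d_j)\ge p$. So there are coordinate subspaces of dimensions $d_j$ with trivial common intersection. Substituting their bases for the $H_j$ gives the displayed matrix full column rank. Since $H$ is free, the original matrix also has full column rank, which is a contradiction. □

*Proof of Lemma 2:* Let $\mathbb K$ be the countable field generated by the coefficients of the $g_i$. Almost every choice of edge weights is algebraically independent over $\mathbb K$, and hence over $\mathbb K(s)$. Fix such a choice.

For (R1), take $\rho(\mathcal W)$ disjoint paths from $\mathcal W$ to $\mathcal S$. Consider the minor of $T$ whose columns are their starting vertices and whose rows are their ending vertices. It is nonzero when the weights are one on these paths and zero elsewhere. It is therefore a nonzero rational function of the weights, and it is nonzero for our choice. Lemma 1 gives the opposite inequality.

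For (R2), put $p=\kappa$ and $n=N-p\ge|\mathcal U|$. The case $p=0$ is trivial. By Lemma 7, it suffices to find a free $p\times N$ matrix $H$ with $\ker T\subseteq\ker H$.

The space $\ker T$ is spanned by the columns of $M$ indexed by $\mathcal U$. Multiply column $j$ by $g_j$ and by a new real number. Then append $n-|\mathcal U|$ full columns of new real numbers. Choose all new numbers algebraically independent over the field generated by $\mathbb K$ and the weights. The nonzero entries of the resulting $N\times n$ matrix $G$ are algebraically independent over $\mathbb Q$, and its column space contains $\ker T$.

Any $q\ge1$ columns of $G$ have nonzero entries in at least $q+p$ rows. This is clear if one of them is full. Otherwise they correspond to a set $\mathcal X\subseteq\mathcal U$. The out-neighbors of $\mathcal X$ outside $\mathcal X$ separate $\mathcal X$, so there are at least $p$ of them.

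Let $\Theta$ be a matrix of indeterminates with the same zero pattern as $G$. By Hall's theorem, all its $n\times n$ minors are nonzero polynomials. Write $\Theta_1$ for its first $p$ rows and $\Theta_2$ for the rest, and put

$$P(\Theta)=-\Theta_1\Theta_2^{-1}.$$

The column space of $\Theta$ is $\ker[\,I\ \ P(\Theta)\,]$.

We claim that the entries of $P(\Theta)$ are algebraically independent. Choose a real value $\Theta^0$ at which all maximal minors are nonzero. Every nonzero vector in its column space has at least $p+1$ nonzero entries, so any $p$ columns of $[\,I\ \ P(\Theta^0)\,]$ are independent.

Let $P'$ be any real matrix sufficiently close to $P(\Theta^0)$. Each column of $\Theta^0$ can be moved into $\ker[\,I\ \ P'\,]$ by a small change in $p$ of its permitted positions. The resulting matrix $\Theta'$ has the prescribed zeros and an invertible lower block, and $P(\Theta')=P'$. The image of $P$ thus contains an open set, which proves the claim.

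It follows that $P(G)$ is free. Take a $p\times p$ matrix $Q$ of further algebraically independent real numbers. Then $H=[\,Q\ \ QP(G)\,]$ is free, and its kernel is the column space of $G$. □
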